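# A Generalization Result for D-Stability in Large Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $A$ is D-stable if $DA$ is stable for every positive diagonal matrix $D$. May's random matrix $A=W-zI$ is stable for $z>1$, and a Lyapunov function makes it D-stable for $z>\sqrt2$. Calculations with a typical $D$ suggest that, in high dimension, stability alone should suffice. We prove that it does not. D-stability fails with high probability on an interval of values $z>1$, for all i.i.d. entries with finite fourth moment and for Gaussian entries with any reciprocal correlation in $(-1,1)$, where the thresholds shift accordingly. For Gaussian entries, it also holds strictly beyond the reach of every diagonal Lyapunov function. For independent Gaussian entries, we determine the margins as $z\downarrow1$. A destabilizing $D$ needs condition number $1+(8+o(1))(z-1)$. A destabilizing diagonal perturbation, constant or time-varying, needs size $(2\sqrt6\,\pi/9+o(1))(z-1)^{3/2}$. The proofs reduce these asymptotic properties to one empirical average over the nodes of the network, which a PAC-Bayesian bound controls.

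## 1 Introduction

May (1972) modelled a large network near equilibrium by $\dot x=(W-zI)x$. Here $W$ is an $N\times N$ matrix with independent centered entries of variance $1/N$, and $z$ is the strength of self-regulation. For large $N$, this system is stable as soon as $z>1$. In applications, however, the interaction matrix rarely acts alone. The Jacobian of a Lotka–Volterra system is multiplied by the abundances of the species, and that of a neural network by the slopes of the activations. Such diagonal factors are produced by the network itself, so they need not be independent of $W$. This leads to a basic question:

> Does a large stable random matrix remain stable under every positive diagonal scaling?

The usual sufficient condition is a diagonal Lyapunov function. It is available for $z>\sqrt2$, where the symmetric part of $W-zI$ is negative definite. Random matrix theory, in turn, treats one scaling at a time, chosen independently of $W$. Neither tool decides the question in between:

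> The first is a worst-case argument that ignores most of the randomness, and the second ignores that the scaling may be fitted to the matrix.

Sucker and Ochs (2024) met a comparable difficulty with learned optimization algorithms. They deduce convergence, which cannot be observed, from simpler conditions by a geometric theorem. A generalization bound then supplies the probability of these conditions, so that no safeguard has to enforce them. We present our argument in the same two parts and, like them, use a PAC-Bayesian bound. The argument is based on the following observation:

> Near a stability threshold only few directions matter, and the $N$ nodes form a sample that is too large to be overfitted by them.

This gives a negative answer to the question, together with the exact leading order of the stability margins.

## 2 Related Work

Three subjects are involved: random ecosystems, robust stability, and uniform deviation bounds. The first is surveyed by Akjouj et al. (2024). D-stability goes back to Arrow and McManus (1958) and is reviewed by Kushel (2019).

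**Stability of large random networks.** Allesina and Tang (2012) extend May's criterion to interactions with correlation $\rho$ between $W_{ij}$ and $W_{ji}$, where it reads $z>1+\rho$. Stone (2018) and Gibbs et al. (2018) include abundances and conclude that the interaction matrix alone decides the stability of a large system. Their spectral calculations take the abundances to be independent of the interactions, and our results do not contradict them in that setting. The rigorous results that cover all scalings use the symmetric part, which requires $z>\sqrt{2(1+\rho)}$ (Clenet et al., 2022). To our knowledge, D-stability was undecided on the whole window between these two values.

A similar gap occurs in reservoir computing. There, a spectral radius below one is commonly expected to give the echo state property for all inputs (Jaeger, 2001; Wainrib and Galtier, 2016). The counterexamples of Yildiz et al. (2012) use specially constructed matrices.

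**Stability radii.** The margins below are structured stability radii (Doyle, 1982; Hinrichsen and Pritchard, 1986). The small-gain theorem bounds them from below through the norm of the resolvent. For the limit of $W$, the growth of this norm was found by Haagerup et al. (2010). A factor $\pi/2$ with the same Gaussian origin as ours appears in the matrix cube theorem of Ben-Tal and Nemirovski (2002). That theorem compares two certificates of stability and does not produce an unstable system. Our passage from a frequency-domain estimate to convergence is a homotopy argument in the manner of Megretski and Rantzer (1997).

**Generalization bounds.** We use the PAC-Bayesian change of measure (Catoni, 2007). The resulting statement about random subspaces is a variant of Milman's (1971) form of Dvoretzky's theorem. Its one-sided substitute for non-Gaussian entries follows the no-gaps argument of Rudelson and Vershynin (2016). These tools are standard, and we claim only their consequences for stability.

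## 3 Contributions

- We show that large stable random matrices are, with high probability, not D-stable on an interval above May's threshold. In the Gaussian case, we also show that D-stability holds on an interval where no diagonal Lyapunov function exists (Theorem 7.8).
- We determine the multiplicative and additive stability margins near May's threshold, including their constants. The additive margin exceeds the small-gain bound by the factor $\pi/2$, and time-varying perturbations are asymptotically no worse than constant ones (Theorem 7.9).
- We give two applications: unstable Lotka–Volterra equilibria with almost equal abundances, and random reservoirs of spectral radius below one without the echo state property (Section 8).

## 4 Simplified Key Idea

Like the scheme of Sucker and Ochs (2024), our argument has two parts. A deterministic theorem gives an inclusion $\mathtt A\cap\mathtt B\subset\mathtt C$, where $\mathtt C$ is the inaccessible event of interest. A generalization bound then controls the probability of the smaller event.

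For us, $\mathtt C$ describes the long-time behaviour under all diagonal perturbations of a given size. A real diagonal matrix $E$ with $\|E\|\le1$ can couple a direction $v$ to a direction $u$ with strength at most

$$\hat L(u,v):=\max_{\|E\|\le1}\operatorname{Re}(u^*Ev)=\sum_{i=1}^N|\operatorname{Re}(\bar u_iv_i)|. \tag{1}$$

We read (1) as an empirical risk, with the nodes as data and the pair $(u,v)$ as hypothesis. The corresponding true risk is

$$L(u,v):=\mathbb E\,\big|\operatorname{Re}\big(\overline{g^Tu}\;g^Tv\big)\big|,$$

where $g$ is a real standard Gaussian vector.

Let $\mathtt A$ say that the strongly amplified directions lie near a small subspace, with inputs almost orthogonal to outputs. Let $\mathtt B$ say that $\hat L\approx L$ on this subspace. On $\mathtt A\cap\mathtt B$, real directions have $\hat L\approx2/\pi$. A fixed-point argument then shows that diagonal perturbations can imitate arbitrary ones at the cost of a factor $\pi/2$.

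Because $W$ is non-normal, arbitrary perturbations of size $(z-1)^{3/2}$ destroy stability, and this is much smaller than $z-1$. Hence stability can be lost while every node has a self-regulation above May's threshold.

## 5 Notation

We write $|\cdot|$ for Euclidean and Hilbert space norms, $\|\cdot\|$ for operator norms, and $s(B)$ for the smallest singular value of $B$. Scalars stand for multiples of the identity. The real diagonal matrices are denoted by $\mathscr D$, and

$$r(B):=\min\{\|E\| : E\in\mathscr D,\ \det(B-E)=0\}\ \ge\ s(B),$$

with $\min\emptyset=\infty$. For $a>0$, let $P_a(B)$ and $Q_a(B)$ be the spectral projections of $BB^*$ and $B^*B$ onto $[0,a^2]$. Then $P_a(B)B=BQ_a(B)$, and

$$|(1-P_a(B))u|\le|B^*u|/a,\qquad |(1-Q_a(B))v|\le|Bv|/a. \tag{2}$$

By the Cauchy–Schwarz inequality, both $F=\hat L$ and $F=L$ satisfy

$$|F(u,v)-F(u',v')|\le|u-u'|\,|v|+|u'|\,|v-v'|. \tag{3}$$

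A statement holds *with high probability* (w.h.p.) if it holds on measurable events whose probability tends to one as $N\to\infty$, all other parameters being fixed.

## 6 Problem Setup

We consider two models for the interactions.

**Assumption 6.1.** We have $W=H+K$ with $H=\frac{\sqrt{1+\rho}}2(G+G^T)$ and $K=\frac{\sqrt{1-\rho}}2(G-G^T)$. Here $\rho\in(-1,1)$, and $G$ has i.i.d. $\mathcal N(0,1/N)$ entries.

**Assumption 6.2.** The entries of $\sqrt N\,W$ are i.i.d. copies of a fixed real variable with mean zero, variance one and finite fourth moment. In this case we set $\rho=0$.

Under Assumption 6.1, $H$ and $K$ are independent, and $OWO^T$ has the law of $W$ for every orthogonal $O$. Throughout,

$$A:=W-z,\qquad z_c:=1+\rho,\qquad z_L:=\sqrt{2(1+\rho)}>z_c .$$

**Definition 6.3.** A matrix $A$ is *stable* if all its eigenvalues have negative real part. It is *D-stable* if $DA$ is stable for every positive definite $D\in\mathscr D$. It is *diagonally stable* if $DA+A^TD$ is negative definite for some such $D$. Its margins are the following:

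- $\chi(A)$ is the infimum of $\max_iD_{ii}/\min_iD_{ii}$ over positive definite $D\in\mathscr D$ for which $DA$ is not stable.
- $\eta_{\rm const}(A)$ is the infimum of $\|E\|$ over $E\in\mathscr D$ for which $A+E$ is not stable.
- $\eta_{\rm var}(A)$ is the infimum of $\sup_t\|E(t)\|$ over bounded measurable $E:[0,\infty)\to\mathscr D$ for which $\dot x=(A+E(t))x$ has a solution that does not tend to zero.

Diagonal stability implies D-stability, and $\eta_{\rm var}\le\eta_{\rm const}$.

The limit of $W$ is an operator $\mathcal W=\ell+m^*$ on a Hilbert space with a distinguished unit vector $\Omega$. Here $\ell$ and $m$ are isometries with $m^*\ell=\rho$; see Appendix A. Put $\sigma(\zeta):=\inf_{|v|=1}|(\zeta-\mathcal W)v|$. We rely on two published results. The first is a special case of Bandeira et al. (2023, Theorem 2.10).

**Theorem 6.4.** Under Assumption 6.1, every non-commutative polynomial $p$ satisfies, in probability,

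$$\|p(W,W^T)\|\to\|p(\mathcal W,\mathcal W^*)\|,\qquad \tfrac1N\operatorname{tr}p(W,W^T)\to\langle\Omega,p(\mathcal W,\mathcal W^*)\Omega\rangle .$$

The second is the main theorem of Haagerup et al. (2010), applied to the circular operator.

**Theorem 6.5.** If $\rho=0$, then $\sigma(\zeta)$ depends only on $|\zeta|$, and $\sigma(z)\sim\sqrt{32/27}\,(z-1)^{3/2}$ as $z\downarrow1$.

**Remark 6.6.**

(i) By polynomial approximation, Theorem 6.4 extends to products that contain continuous functions of self-adjoint polynomials. It also covers inverses of polynomials with invertible limit, since $p^{-1}=(p^*p)^{-1}p^*$. In particular, $s(\zeta-W)\to\sigma(\zeta)$.

(ii) Under Assumption 6.2 we use three classical facts. First, $\|W\|\to2$ (Yin et al., 1988). Second, the spectral radius is at most $1+o(1)$ (Bai and Yin, 1986). Third, the empirical singular value distribution of $z-W$ has the same limit as for Gaussian entries (Dozier and Silverstein, 2007). The support of this limit starts at $\sigma(z)$, so $s(z-W)\le2\sigma(z)$ w.h.p. for $z>1$.

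(iii) Under either assumption, $\|W\|\le3$ w.h.p.

## 7 Theoretical Results

We first state the deterministic implications, then bound the probability of their premises, and finally combine the two.

### 7.1 Geometry

A lower bound on the empirical risk produces a singular matrix.

**Lemma 7.1.** Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $B\in\mathbb F^{N\times N}$ and $s=s(B)$. Let $0<2\varepsilon\le\kappa\le1$ and $M\ge4/(\varepsilon\kappa)$. Suppose that $\hat L(u,v)\ge\kappa$ for all unit vectors $u\in\operatorname{ran}P_{Ms}(B)$ and $v\in\operatorname{ran}Q_{Ms}(B)$ in $\mathbb F^N$. Then $r(B)\le s/(\kappa-\varepsilon)$.

An upper bound excludes one. By (1), such a bound controls $\|PEQ\|$. We work in a Hilbert space in order to include time-varying perturbations.

**Lemma 7.2.** Let $B$ be a linear operator in a Hilbert space. Let $P,Q$ be orthogonal projections such that $Q$ preserves the domain of $B$ and $PB=BQ$ there. Let $s,M>0$, and suppose that on this domain

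$$|Bx|\ge s|x|,\qquad |B(1-Q)x|\ge Ms\,|(1-Q)x| .$$

If $\|E\|\le\eta\le3s$ and $\|PEQ\|\le\kappa\eta$, then

$$(1+4/M)\,|(B-E)x|\ \ge\ \big(s-(\kappa+4/M)\eta\big)\,|x| .$$

*Proof.* Both lemmas are proved in Appendix B. ∎

### 7.2 Generalization

Call a subspace $V\subset\mathbb R^N$ *$\varepsilon$-representative* if $|\hat L(u,v)-L(u,v)|\le\varepsilon|u||v|$ for all $u,v\in V+iV$.

**Theorem 7.3.** For every $\varepsilon>0$ there are $\gamma,c>0$ with the following property. If $V\subset\mathbb R^N$ is a random subspace with orthogonally invariant law, then

$$\mathbb P\{\dim V\le\gamma N\text{ and }V\text{ is not }\varepsilon\text{-representative}\}\le4e^{-cN}.$$

**Lemma 7.4.** Real unit vectors satisfy $L(u,v)\ge2/\pi$. Further, for every $\varepsilon>0$ there is $\varepsilon'>0$, independent of $N$, such that the following holds for complex unit vectors. If $|u^*v|,|u^Tv|\le\varepsilon'$, then $L(u,v)\le2/\pi+\varepsilon$. If also $|u^Tu|,|v^Tv|\le\varepsilon'$, then $|L(u,v)-1/2|\le\varepsilon$.

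*Proof.* Both statements are proved in Appendix C. ∎

Next we identify the relevant hypotheses. A vector $v\in\mathbb C^N$ is a *right $\theta$-mode* if $|(z_c-W)v|\le\theta|v|$. A vector $u$ is a *left $\theta$-mode* if $|(z_c-W^T)u|\le\theta|u|$. By the triangle inequality,

$$\operatorname{ran}P_a(\zeta-W)\text{ and }\operatorname{ran}Q_a(\zeta-W)\text{ consist of left and right }(a+|\zeta-z_c|)\text{-modes, respectively.} \tag{4}$$

Abbreviate $P_\theta:=P_\theta(z_c-W)$ and $Q_\theta:=Q_\theta(z_c-W)$, and let $V_\theta:=P_\theta\mathbb R^N+Q_\theta\mathbb R^N$.

**Lemma 7.5.** Suppose that Assumption 6.1 holds.

(i) We have $\sigma(\zeta)>0$ for $\operatorname{Re}\zeta>z_c$, and $\sigma(z)=O((z-z_c)^{3/2})$ as $z\downarrow z_c$. For every $z>z_c$, in probability,
$$\sup_{\operatorname{Re}\zeta\ge z}\big|s(\zeta-W)/\sigma(\zeta)-1\big|\to0 .$$

(ii) For every $\gamma>0$ and all sufficiently small $\theta$, we have $\dim V_\theta\le\gamma N$ w.h.p.

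If $\rho=0$, the following holds in addition.

(iii) For every $\varepsilon>0$ and all sufficiently small $\theta$, we have $\|P_\theta Q_\theta\|\le\varepsilon$ w.h.p.

(iv) There is an absolute constant $C$ with the following property. Let $Z$ be a compact subset of $\{\operatorname{Re}\zeta>1,\ |\zeta|\le2,\ \operatorname{Im}\zeta\ne0\}$. Then w.h.p., for all $\zeta\in Z$ and $v\in\mathbb C^N$,
$$|v^Tv|\le C\,\frac{|\zeta|-1}{|\operatorname{Im}\zeta|}\cdot\frac{\min\{|(\zeta-W)v|,\,|(\zeta-W)^*v|\}^2}{s(\zeta-W)^2}.$$

*Proof.* See Appendix D. ∎

**Corollary 7.6.** Suppose that Assumption 6.1 holds. For every $\varepsilon>0$ there is $\theta>0$ such that, w.h.p., all unit left $\theta$-modes $u$ and unit right $\theta$-modes $v$ satisfy:

(a) $\hat L(u,v)\ge2/\pi-\varepsilon$, if $u$ and $v$ are real;

(b) $\hat L(u,v)\le2/\pi+\varepsilon$, if $\rho=0$;

(c) $|\hat L(u,v)-1/2|\le\varepsilon$, if $\rho=0$ and $|u^Tu|,|v^Tv|\le\theta$.

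*Proof.* Take $\varepsilon'$ from Lemma 7.4 for the accuracy $\varepsilon/2$, and put $\alpha=\min\{\varepsilon/10,\varepsilon'/3\}$. Consider the events

$$\mathtt A_{\rm gen}:=\{V_{\theta_0}\text{ is }\alpha\text{-representative}\},\qquad \mathtt A_{\rm orth}:=\{\|P_{\theta_0}Q_{\theta_0}\|\le\alpha\}.$$

Replacing $W$ by $OWO^T$ replaces $V_{\theta_0}$ by $OV_{\theta_0}$, so the law of $V_{\theta_0}$ is orthogonally invariant. For small $\theta_0\le1$, Theorem 7.3 and Lemma 7.5 show that $\mathtt A_{\rm gen}$ holds w.h.p., and so does $\mathtt A_{\rm orth}$ if $\rho=0$.

Let $\theta=\alpha\theta_0$. By (2), $u$ and $v$ are within distance $\alpha$ of $P_{\theta_0}u$ and $Q_{\theta_0}v$. On $\mathtt A_{\rm gen}$, inequality (3) gives $|\hat L(u,v)-L(u,v)|\le5\alpha\le\varepsilon/2$. On $\mathtt A_{\rm orth}$ we have $|u^*v|\le3\alpha$. Since $\bar u$ is a left $\theta$-mode too, also $|u^Tv|\le3\alpha$. Now apply Lemma 7.4. ∎

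Without orthogonal invariance, a one-sided version remains.

**Lemma 7.7.** Suppose that Assumption 6.2 holds. There are $\kappa,\theta\in(0,1)$ such that, w.h.p., $\hat L(u,v)\ge\kappa$ for all real unit left $\theta$-modes $u$ and real unit right $\theta$-modes $v$.

*Proof.* See Appendix E. ∎

### 7.3 Stability thresholds

The first main result answers the question from the introduction.

**Theorem 7.8.**

(i) Suppose that Assumption 6.1 or 6.2 holds. There is $z_->z_c$ such that, for every $z\in(z_c,z_-)$, w.h.p. $A$ is stable but not D-stable. Moreover, some principal submatrix of $A$ has a positive eigenvalue.

(ii) Suppose that Assumption 6.1 holds. There is $z_+<z_L$ such that, for every $z\ge z_+$, w.h.p. $A$ is D-stable. For every $z<z_L$, w.h.p. $A$ is not diagonally stable.

*Proof of (i).* Stability follows from Lemma 7.5(i) or Remark 6.6(ii). By Corollary 7.6(a), the conclusion of Lemma 7.7 is available under both assumptions.

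Apply Lemma 7.1 to $B=z'-W$ with $\mathbb F=\mathbb R$, $\varepsilon=\kappa/2$ and $M=8/\kappa^2$. We have $s(B)\le2\sigma(z')$ w.h.p. Hence (4) verifies the hypothesis for every $z'>z_c$ close enough to $z_c$. Since $\sigma(z')=O((z'-z_c)^{3/2})$, for such $z'$ we obtain, w.h.p.,

$$r(z'-W)\le4\sigma(z')/\kappa\le(z'-z_c)/2 .$$

Fix such a $z'$ and put $z_-=(z'+z_c)/2$. Then w.h.p. there is $D'\in\mathscr D$ with

$$\det(D'-W)=0,\qquad z_-\le D'_{ii}\le z_-+(z'-z_c). \tag{5}$$

For $z<z_-$, expand in principal minors:

$$0=\det(D'-W)=\sum_{S\subset\{1,\dots,N\}}\det(-A_{SS})\prod_{i\notin S}(D'_{ii}-z).$$

All the products are positive, and so is the term $S=\emptyset$. Thus $\det(-A_{SS})<0$ for some $S$, and $A_{SS}$ has a positive eigenvalue.

Let $D_\tau$ have entries $1$ on $S$ and $\tau$ elsewhere. The same eigenvalue belongs to $D_0A$. By continuity, $D_\tau A$ is not stable for small $\tau>0$.

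*Proof of (ii).* Let $\beta=\sqrt{(1-\rho)/2}$, and take $\gamma\le1/16$ from Theorem 7.3 for $\varepsilon=\beta/100$. Let $\Pi$ be the spectral projection of $H$ onto $[z_L-\theta,\infty)$, let $k$ be its rank, and put $V=\Pi\mathbb R^N+K\Pi\mathbb R^N$. The limiting spectral law of $H$ is the semicircle law on $[-z_L,z_L]$. For small $\theta$, therefore, w.h.p. $2k\le\gamma N$, $\|H\|\le z_L+\theta^3$, and $V$ is $\varepsilon$-representative.

Given $H$, the map $J=(1-\Pi)K$ on $\Pi\mathbb R^N$ is an $(N-k)\times k$ matrix with i.i.d. $\mathcal N(0,\beta^2/N)$ entries. Its singular values are at least $\beta/2$ w.h.p., by the bound (8) of Appendix C.

Suppose that $z\ge z_+:=z_L-\theta^3$ and that $DAv=\lambda v$ with $D\in\mathscr D$ positive definite, $\operatorname{Re}\lambda\ge0$ and $|v|=1$. Then $\operatorname{Re}(\bar v_i(Av)_i)\ge0$ for every $i$, so

$$0\le\hat L(v,Av)=v^*(H-z)v\le2\theta^3-\theta\,|(1-\Pi)v|^2 . \tag{6}$$

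Thus $v_0=\Pi v$ satisfies $|v-v_0|\le\sqrt2\,\theta$. Also $z\le\|H\|$, so $Av=Kv_0+O(\theta)$.

Identify $\mathbb C$ with $\mathbb R^2$, and let $X=g^Tv_0$ and $Y=g^TJv_0$. The vector $Y$ is symmetric and independent of $\Pi g$, and the covariances satisfy $\Sigma_Y\succeq(\beta/2)^2\Sigma_X$. Adding a constant to a symmetric variable does not decrease its mean absolute value. Conditioning on $\Pi g$ therefore gives

$$L(v_0,Kv_0)\ge\mathbb E|X\cdot Y|\ge\frac\beta2\sqrt{\frac2\pi}\;\mathbb E\sqrt{X^T\Sigma_XX}\ge\frac\beta\pi\|\Sigma_X\|\ge\frac{\beta}{2\pi}|v_0|^2 .$$

Representativeness, $\|K\|\le3$ and (3) yield $\hat L(v,Av)\ge\beta/(2\pi)-3\beta/100-O(\theta)$. For small $\theta$ this contradicts (6), so $A$ is D-stable.

For the last claim we exhibit a dual certificate in the sense of Barker et al. (1978). Let $z<z_L$, and let $\Pi'$ be the spectral projection of $H$ onto $[(z+z_L)/2,\infty)$. For some $c>0$, w.h.p.

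$$\operatorname{tr}(A\Pi')=\operatorname{tr}((H-z)\Pi')\ge cN .$$

The law of $A\Pi'$ is unchanged under conjugation by an independent Haar orthogonal matrix. After conjugation, each diagonal entry is a quadratic form of bounded norm in a uniform unit vector, with conditional mean at least $c$. By concentration on the sphere and a union bound, all diagonal entries of $A\Pi'$ are positive w.h.p. Then

$$\operatorname{tr}\big((DA+A^TD)\Pi'\big)=2\operatorname{tr}(DA\Pi')>0$$

for every positive definite $D\in\mathscr D$, which excludes diagonal stability. ∎

The second main result gives the margins.

**Theorem 7.9.** Suppose that Assumption 6.1 holds with $\rho=0$. For every $\varepsilon>0$ there is $z_0>1$ such that, for every $z\in(1,z_0)$, w.h.p.

$$8-\varepsilon\le\frac{\chi(A)-1}{z-1}\le8+\varepsilon$$

and

$$\frac{2\sqrt6\,\pi}9-\varepsilon\le\frac{\eta_{\rm var}(A)}{(z-1)^{3/2}}\le\frac{\eta_{\rm const}(A)}{(z-1)^{3/2}}\le\frac{2\sqrt6\,\pi}9+\varepsilon .$$

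*Proof.* It suffices to prove the bounds up to factors $1+O(\varepsilon)$. Fix $\varepsilon\le1/20$, put $M=10/\varepsilon$, and take $\theta$ from Corollary 7.6. Then $z$ is chosen close to $1$, and finally $N\to\infty$. The symbol $o(1)$ refers to $z\downarrow1$.

By Lemma 7.5(i), we may assume that $s(\zeta-W)/\sigma(\zeta)\in[1-\varepsilon,1+\varepsilon]$ for $\operatorname{Re}\zeta\ge z$. By the maximum principle for the resolvent, $\sigma$ is non-decreasing on $(1,\infty)$. Note also that $\frac\pi2\sqrt{32/27}=\frac{2\sqrt6\,\pi}9$.

*Step 1: upper bound on $\eta_{\rm const}$.* By (4) and Corollary 7.6(a), Lemma 7.1 applies to $z-W$ with $\mathbb F=\mathbb R$ and $\kappa=2/\pi-\varepsilon$. A singular matrix is not stable, so

$$\eta_{\rm const}(A)\le r(z-W)\le\frac{(1+\varepsilon)\,\sigma(z)}{2/\pi-2\varepsilon}.$$

Theorem 6.5 gives the claimed bound.

*Step 2: lower bound on $\eta_{\rm var}$.* Put $s=(1-\varepsilon)\sigma(z)$, and let $\sup_t\|E(t)\|\le\eta<s/(2/\pi+4\varepsilon)$. Extend $E$ by zero to $t<0$.

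In $L^2(\mathbb R;\mathbb C^N)$ consider $\mathcal B=\frac d{dt}-A$ with domain $H^1$. This is the Fourier multiplier $z+i\omega-W$, whose singular values are at least $s$. Let $\mathcal P$ and $\mathcal Q$ be the multipliers $P_{Ms}(z+i\omega-W)$ and $Q_{Ms}(z+i\omega-W)$.

For $z$ close to $1$, these projections vanish when $|\omega|\ge\varepsilon\theta/2$, because then $\sigma(z+i\omega)\ge\sigma(1+i\varepsilon\theta/2)>M\sigma(z)$. For the remaining $\omega$, their ranges consist of $\varepsilon\theta$-modes by (4). Hence (2) and Plancherel's theorem give

$$\|(1-P_\theta)\mathcal P\|\le\varepsilon,\qquad\|(1-Q_\theta)\mathcal Q\|\le\varepsilon .$$

By (1) and Corollary 7.6(b), $\|P_\theta E(t)Q_\theta\|\le(2/\pi+\varepsilon)\eta$ for every $t$. Thus $\|\mathcal PE\mathcal Q\|\le(2/\pi+3\varepsilon)\eta$. Lemma 7.2 now bounds $|x|_{L^2}$ by a multiple of $|(\mathcal B-\tau E)x|_{L^2}$, uniformly in $\tau\in[0,1]$. Since $A$ and $E$ are bounded, the same holds for $|x|_{H^1}$.

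Restrict these operators to $\{x\in H^1(0,\infty):x(0)=0\}$, with values in $L^2(0,\infty)$. The estimate persists, by extension by zero. For $\tau=0$ the operator is onto, since $A$ is stable. By the method of continuity (Gilbarg and Trudinger, 2001, Theorem 5.2), it is onto for $\tau=1$.

Given $x_0$, let $y(t)=e^{-t}x_0$ and solve $(\mathcal B-E)w=-(\mathcal B-E)y$ in this space. Then $y+w$ is the solution of $\dot x=(A+E(t))x$ starting at $x_0$. It lies in $H^1(0,\infty)$, so it tends to zero. Hence $\eta_{\rm var}(A)\ge s/(2/\pi+4\varepsilon)$.

*Step 3: complex eigenvalues.* Let $\delta=z^2-1=(2+o(1))(z-1)$. For $\lambda\neq0$ put $B_\lambda=-(z+\lambda-W)/\lambda$. If $\|E\|<1$, then $B_\lambda-E$ is singular exactly when $\lambda$ is an eigenvalue of $(1+E)^{-1}A$. Consider

$$\Lambda:=\{\lambda:\ 0\le\operatorname{Re}\lambda\le\delta^2,\ \ \sqrt\delta/20\le|\operatorname{Im}\lambda|\le4\sqrt\delta\}.$$

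For $\zeta\in z+\Lambda$ we have $|\zeta-1|=O(\sqrt\delta)$ and $(|\zeta|-1)/|\operatorname{Im}\zeta|=O(\sqrt\delta)$.

The projections $P_{Ms(B)}(B)$ and $Q_{Ms(B)}(B)$ do not change when $B$ is multiplied by a non-zero scalar. By (4) and Lemma 7.5(iv), w.h.p. the unit vectors in their ranges, for all $B=B_\lambda$ with $\lambda\in\Lambda$, satisfy the premises of Corollary 7.6(c). Lemmas 7.1 and 7.2 then give

$$\frac{s(B_\lambda)}{1/2+2\varepsilon}\le r(B_\lambda)\le\frac{s(B_\lambda)}{1/2-2\varepsilon},\qquad\lambda\in\Lambda. \tag{7}$$

Theorem 6.5 can be written as $\sigma(\zeta)\sim\sqrt{4/27}\,(|\zeta|^2-1)^{3/2}$. With $y=|\operatorname{Im}\lambda|/\sqrt\delta$, it follows uniformly on $\Lambda$ that

$$\frac{\sigma(z+\lambda)}{|\lambda|}=(1+o(1))\,\delta\,h(y),\qquad h(y):=\sqrt{\frac4{27}}\,\frac{(1+y^2)^{3/2}}{y}.$$

The minimum of $h$ is $h(1/\sqrt2)=1$, and $h>6$ outside $[1/20,4]$.

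*Step 4: the margin $\chi$.* For $\lambda=\delta^2+i\sqrt{\delta/2}$, inequality (7) provides $E\in\mathscr D$ with $\|E\|\le(2+O(\varepsilon))\delta$ such that $\lambda$ is an eigenvalue of $(1+E)^{-1}A$. Hence

$$\chi(A)\le\frac{1+\|E\|}{1-\|E\|}\le1+(8+O(\varepsilon))(z-1).$$

Conversely, let $D$ have condition number $\chi$, and suppose that $DA$ is not stable. After rescaling, $D^{-1}=1+E$ with $\|E\|=(\chi-1)/(\chi+1)$. Since $A$ is stable, there is $\tau\in(0,1]$ such that $(1+\tau E)^{-1}A$ has an eigenvalue $i\omega$. Since $A$ is invertible, $\omega\ne0$. Thus $\|E\|\ge r(B_{i\omega})$.

If $i\omega\in\Lambda$, then (7) gives $\|E\|\ge(2-O(\varepsilon))\delta$. Otherwise we claim that $\sigma(z+i\omega)/|\omega|\ge3\delta$. By Theorem 6.5 there is an absolute $\omega_0>0$ such that, for $z$ near $1$ and $|\omega|\le\omega_0$, this ratio is at least $\delta h(y)/2>3\delta$. For $|\omega|\ge\omega_0$ it is bounded below by a positive constant, by monotonicity and $\sigma(\zeta)\ge|\zeta|-2$. This proves the claim, and so $\|E\|\ge s(B_{i\omega})\ge2\delta$.

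In both cases, $\chi-1\ge2\|E\|\ge(8-O(\varepsilon))(z-1)$. ∎

**Remark 7.10.**

(i) The small-gain theorem guarantees convergence only for perturbations below $\sigma(z)$. The additional factor $\pi/2$ in Step 2 comes entirely from the generalization bound.

(ii) By (5), for $z\in(z_c,z_-)$ stability can be destroyed by *increasing* the self-regulation of every node.

## 8 Examples

### 8.1 Lotka–Volterra systems

Consider $\dot x_i=x_i(b_i+(Ax)_i)$. Every positive vector $x^*$ is an equilibrium for the growth rates $b=-Ax^*$, and its Jacobian is $\operatorname{diag}(x^*)A$. Theorem 7.8(i) therefore yields positive unstable equilibria although $A$ is stable.

In the setting of Theorem 7.9, the eigenvalue constructed in Step 4 has positive real part. Hence there is such an equilibrium whose abundances differ by a factor of at most $1+(8+\varepsilon)(z-1)$. Every positive equilibrium whose abundances differ by a factor less than $1+(8-\varepsilon)(z-1)$ is linearly stable.

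### 8.2 Reservoirs

A reservoir $x_{t+1}=\tanh(gWx_t+u_t)$ on $[-1,1]^N$ has the *echo state property* for a set of inputs if every left-infinite input sequence from that set is compatible with only one state sequence. The spectral radius of $gW$ is at most $g+o(1)$.

**Corollary 8.1.** Suppose that Assumption 6.2 holds. For every $\beta>0$ there is $g_0<1$ such that, for $g\in(g_0,1)$, w.h.p. the echo state property fails for the input set $\{u\in\mathbb R^N:|u|\le\beta\sqrt N\}$.

*Proof.* Take $D'$ from (5), with $z'-1\le\min\{1/4,\beta^2/25\}$, and let $g_0=1/z_-$. The matrix $\Delta=z_-(D')^{-1}$ has diagonal entries in $[2-z',1]$, and $z_-$ is an eigenvalue of $\Delta W$.

Put $x_i=\sqrt{1-\Delta_{ii}}$ and $u=\operatorname{artanh}(x)-gWx$. Then $|u|\le5|x|\le\beta\sqrt N$, and $x$ is a fixed point of $F=\tanh(gW\cdot+u)$. The Jacobian $g\Delta W$ has the eigenvalue $gz_->1$, so $x$ is Lyapunov unstable.

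Under the echo state property, the nested compact sets $F^n([-1,1]^N)$ would shrink to $\{x\}$. Together with the continuity of $F$, this would make $x$ Lyapunov stable. ∎

The input here has $N$ components and depends on $W$. The corollary makes no claim about inputs of fixed dimension.

## 9 Conclusion

Stability of a large random matrix does not imply D-stability, and D-stability does not imply diagonal stability. Both separations, and the sharp margins, follow from geometric implications whose premise is an empirical average over the nodes.

Three limitations remain. First, we place the transition to D-stability strictly inside $(z_c,z_L)$, but we neither locate it nor prove that it is sharp. Second, the constants in Theorem 7.9 are proved only for independent Gaussian entries. Third, $N$ tends to infinity before $z$ approaches the threshold, so the results do not say at which network size the effect becomes visible.

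## Appendix A. Missing Definitions

Let $l_1,l_2$ be the left creation operators on the full Fock space over $\mathbb C^2$, with vacuum $\Omega$. They satisfy $l_j^*l_k=\delta_{jk}$ and $l_j^*\Omega=0$. The operators $l_j+l_j^*$ form a free semicircular family, and the vacuum state is faithful on the $C^*$-algebra they generate (Nica and Speicher, 2006, Lecture 7). Set

$$\ell=\sqrt{\tfrac{1+\rho}2}\;l_1+i\sqrt{\tfrac{1-\rho}2}\;l_2,\qquad m=\sqrt{\tfrac{1+\rho}2}\;l_1-i\sqrt{\tfrac{1-\rho}2}\;l_2 .$$

Then $\ell^*\ell=m^*m=1$ and $m^*\ell=\rho$. The powers of $\ell^*$ and $m^*$ tend to zero strongly.

Theorem 6.4 is the cited theorem applied to $(G+G^T)/\sqrt2$ and $(G-G^T)/(i\sqrt2)$. These are independent, centered, self-adjoint Gaussian matrices. Their expected squares tend to the identity, and the covariance matrices of their entries have norm $O(1/N)$, as required there.

## Appendix B. Proofs of Lemmas 7.1 and 7.2

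*Proof of Lemma 7.1.* If $s=0$, take $E=0$. Otherwise let $P=P_{Ms}(B)$ and $\eta=s/(\kappa-\varepsilon)$. Let $v_1$ be a unit right singular vector for $s$, so that $Bv_1\in\operatorname{ran}P$ and $|Bv_1|=s$. For $w\in\mathbb F^N$ with $|w|\le\varepsilon$, define

$$\Gamma(w):=\big\{B^{-1}(1-P)E(v_1+w)\ :\ E\in\mathscr D,\ \|E\|\le\eta,\ PE(v_1+w)=Bv_1\big\}.$$

Regard $\operatorname{ran}P$ as a real Euclidean space. The set $\{PE(v_1+w):E\in\mathscr D,\ \|E\|\le\eta\}$ is compact and convex. By (1) and (3), its support function at a unit vector $u\in\operatorname{ran}P$ equals

$$\eta\,\hat L(u,v_1+w)\ge\eta(\kappa-\varepsilon)=s .$$

The set therefore contains the ball of radius $s$, and in particular $Bv_1$. So $\Gamma(w)$ is non-empty.

Further, $\Gamma(w)$ is convex, and $\Gamma$ has a closed graph because $E$ ranges over a compact set. Its elements have norm at most

$$\frac{\eta(1+\varepsilon)}{Ms}\le\frac4{M\kappa}\le\varepsilon .$$

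Kakutani's theorem gives $w\in\Gamma(w)$. For the corresponding $E$ and $v=v_1+w\ne0$, we have $Bv_1=PEv$ and $Bw=(1-P)Ev$. Thus $Bv=Ev$. ∎

*Proof of Lemma 7.2.* Put $f=(B-E)x$. Applying $1-P$ and $P$ to $Bx=f+Ex$ gives

$$Ms\,|(1-Q)x|\le|f|+\eta|x|,\qquad s|Qx|\le|f|+\kappa\eta|x|+\eta|(1-Q)x| .$$

Since $\eta\le3s$, the second inequality implies $s|x|\le|f|+\kappa\eta|x|+4s|(1-Q)x|$. Now insert the first. ∎

## Appendix C. Proofs of Theorem 7.3 and Lemma 7.4

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For an $n\times k$ matrix with i.i.d. standard Gaussian entries and $k\le n$,

$$\mathbb P\big\{\text{all singular values are within }\sqrt k+y\text{ of }\sqrt n\big\}\ge1-2e^{-y^2/2}. \tag{8}$$

*Proof of Theorem 7.3.* Conditionally on $\dim V=k$, the subspace is uniformly distributed. We may thus take $V=\operatorname{ran}T$, where $\sqrt N\,T\in\mathbb R^{N\times k}$ has i.i.d. standard Gaussian rows and $1\le k\le\gamma N$.

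These rows are the data. A hypothesis is a pair $(a,b)\in\mathbb C^k\times\mathbb C^k$ with $|a|,|b|\le2$, and its loss on a row $x$ is $f=|\operatorname{Re}(\overline{x^Ta}\,x^Tb)|$. The empirical risk is $\hat L(Ta,Tb)$ and the true risk is $L(a,b)$. Call their difference $\Psi(a,b)$.

We have $0\le f\le\frac12(|x^Ta|^2+|x^Tb|^2)$, a positive semi-definite quadratic form of trace at most $4$. Jensen's inequality gives $\mathbb Ee^{f/16}\le\sqrt2$. For $0<\tau\le1/32$ and an absolute constant $C_0$, it follows that

$$\log\mathbb Ee^{\pm\tau(f-\mathbb Ef)}\le\tfrac{\tau^2}2\,\mathbb E[f^2e^{f/32}]\le C_0\tau^2 .$$

Let the prior $\nu_0$ be uniform on the hypotheses. By independence, Fubini's theorem and Markov's inequality, both integrals $\int e^{\pm\tau N\Psi}\,d\nu_0$ are at most $e^{(C_0+1)\tau^2N}$ with probability at least $1-2e^{-\tau^2N}$. On this event, the Donsker–Varadhan inequality gives, for every posterior $\nu$,

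$$\Big|\int\Psi\,d\nu\Big|\le(C_0+1)\tau+\frac{\mathrm{KL}(\nu\,\|\,\nu_0)}{\tau N}.$$

Let $O=T(T^TT)^{-1/2}$, an isometry onto $V$. If $\gamma\le\tau^2/4$, then (8) gives $\|T-O\|\le\tau$ with probability at least $1-2e^{-\tau^2N/8}$.

For unit vectors $a,b$, let $\nu$ be uniform on the product of the balls of radius $\tau$ around them. Then $\mathrm{KL}(\nu\|\nu_0)=4k\log(2/\tau)$. For $(a',b')$ in its support, $|Ta'-Oa|\le3\tau$ and $|Tb'-Ob|\le3\tau$. Using (3) and $L(a,b)=L(Oa,Ob)$, we obtain

$$|\hat L(Oa,Ob)-L(Oa,Ob)|\le(C_0+19)\tau+4\gamma\log(2/\tau)/\tau .$$

Choose first $\tau$ and then $\gamma$ small, and put $c=\tau^2/8$. Homogeneity extends the bound to all pairs in $V+iV$. ∎

*Proof of Lemma 7.4.* For real unit vectors with $q=u^Tv$, the classical formula for two correlated Gaussians gives

$$L(u,v)=\tfrac2\pi\big(\sqrt{1-q^2}+q\arcsin q\big)\ge\tfrac2\pi .$$

In general, $L$ is a continuous function of the $4\times4$ Gram matrix of the real and imaginary parts of $u$ and $v$. These matrices lie in a compact set that does not depend on $N$. It thus suffices to treat $\varepsilon'=0$.

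If $u^*v=u^Tv=0$, then $X=g^Tu$ and $Y=g^Tv$ are independent Gaussian vectors in $\mathbb R^2$ with covariances of trace one. Hence $X\cdot Y$ has the law of $s_1g_1g_2+s_2g_3g_4$. Here the $g_j$ are independent standard Gaussians, and $s_1,s_2$ are the singular values of $\Sigma_X^{1/2}\Sigma_Y^{1/2}$. Since $s_1+s_2\le1$, we get $L\le2/\pi$.

If also $u^Tu=v^Tv=0$, both covariances equal $I/2$. Then $L=\mathbb E|X|/\sqrt\pi=1/2$. ∎

## Appendix D. Proof of Lemma 7.5

From $m^*\ell=\rho$ we obtain the factorization

$$(w-m^*)(w-\ell)=w\,(\zeta-\mathcal W),\qquad\zeta=w+\rho/w . \tag{9}$$

*(i)* The map $w\mapsto\zeta$ sends $\{|w|>1\}$ onto the exterior of the ellipse with real semi-axis $1+\rho$ and imaginary semi-axis $1-\rho$. By (9), $\zeta-\mathcal W$ is invertible there, and in particular for $\operatorname{Re}\zeta>z_c$.

Both $s(\zeta-W)$ and $\sigma(\zeta)$ are $1$-Lipschitz in $\zeta$, and w.h.p. they differ from $|\zeta|$ by at most $3$. So the pointwise convergence in Remark 6.6(i) implies the stated uniform convergence.

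Now let $w>1$ and $z=w+\rho/w$. The vectors $y_n=n^{-1/2}\sum_{j<n}m^j\Omega$ have norm one, and $|my_n-y_n|\to0$. Consequently $|m^*y_n-y_n|\to0$, and for fixed $j$,

$$\langle y_n,\ell^jy_n\rangle=\langle m^jy_n,\ell^jy_n\rangle+o(1)=\rho^j+o(1)\qquad(n\to\infty).$$

For $v_n=(w-\ell)^{-1}y_n$, identity (9) gives $|(z-\mathcal W)v_n|\to(w-1)/w$. The Neumann series gives

$$|v_n|^2\to\sum_{j,k\ge0}\frac{\rho^{|j-k|}}{w^{j+k+2}}=\frac1{w^2-1}\cdot\frac{w+\rho}{w-\rho}.$$

Thus $\sigma(z)=O((w-1)^{3/2})$. It remains to note that $z-z_c=(w-1)(1-\rho/w)$.

*(ii)* Write $B=z_c-W$ and $\mathcal B=z_c-\mathcal W=(1-m^*)(1-\ell)$. Both factors are injective, because the powers of $m^*$ and $\ell^*$ tend to zero strongly and $\ell x=x$ implies $\ell^*x=x$.

Let $\varphi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\theta^2]$ and to $0$ on $[4\theta^2,\infty)$. Then

$$\tfrac1N\dim V_\theta\le\tfrac2N\operatorname{tr}\varphi(B^*B)\to2\langle\Omega,\varphi(\mathcal B^*\mathcal B)\Omega\rangle .$$

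As $\mathcal B$ is injective, this limit tends to zero with $\theta$.

*(iii)* For $\rho=0$, the ranges of $\ell$ and $m$ are orthogonal. Let $|v|=1$ and $|\mathcal Bv|\le a\le1$, and put $y=m^*v$. Since $m^*\mathcal Bv=y-m^*y$, we have

$$|\ell^*y|^2\le|y|^2-|m^*y|^2\le2a .$$

Therefore

$$(1+a)^2\ge|\mathcal Wv|^2=|\ell v+y|^2\ge1+|y|^2-2\sqrt{2a},$$

and so $|m^*v|\le3a^{1/4}$.

Exchanging $\ell$ and $m$, a unit vector $u$ with $|\mathcal B^*u|\le a$ satisfies $|\ell^*u|\le3a^{1/4}$. Hence $|u-mu|\le4a^{1/4}$, and $|\langle u,v\rangle|\le7a^{1/4}$. With $a=2\theta$ we conclude

$$\|P_\theta Q_\theta\|\le\|\varphi(BB^*)\varphi(B^*B)\|\to\|\varphi(\mathcal B\mathcal B^*)\varphi(\mathcal B^*\mathcal B)\|\le7(2\theta)^{1/4}.$$

*(iv)* Let $d=|\zeta|-1\in(0,1]$, and put

$$a=(\zeta-\ell)^{-1},\quad\tilde a=(\zeta-\ell^*)^{-1},\quad b=(\zeta-m^*)^{-1},\quad\tilde b=(\zeta-m)^{-1}.$$

By (9), $\mathcal R:=(\zeta-\mathcal W)^{-1}=\zeta ab$ and $\tilde{\mathcal R}:=(\zeta-\mathcal W^*)^{-1}=\zeta\tilde b\tilde a$. Multiplying by $\zeta-\ell^*$ on the left and by $\zeta-\ell$ on the right verifies

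$$(\zeta^2-1)\,\tilde aa=1+\ell a+\tilde a\ell^* .$$

Thus

$$(\zeta^2-1)\,\tilde{\mathcal R}\mathcal R=\zeta^2\,\tilde bb+\zeta\,(\tilde b\ell)\,\mathcal R+\zeta\,\tilde{\mathcal R}\,(\ell^*b).$$

The isometries $m^j\ell$, $j\ge0$, have mutually orthogonal ranges. Hence $\|\tilde b\ell\|=\|\ell^*b\|=(|\zeta|^2-1)^{-1/2}$. Moreover $\|b\|,\|\tilde b\|\le1/d$. By Theorem 6.5 and continuity, $\sigma(\zeta)$ is comparable to $d^{3/2}$, so $\|\mathcal R\|,\|\tilde{\mathcal R}\|=O(d^{-3/2})$. The right-hand side therefore has norm $O(d^{-2})$. Since $|\zeta^2-1|\ge2|\operatorname{Im}\zeta|$,

$$\sigma(\zeta)^2\,\|\tilde{\mathcal R}\mathcal R\|\le C'd/|\operatorname{Im}\zeta|$$

with an absolute constant $C'$.

Let $R=(\zeta-W)^{-1}$. By Remark 6.6(i), the same bound with $2C'$ holds w.h.p. for $s(\zeta-W)^2\|R^TR\|$. It holds uniformly on $Z$, since by (i) this quantity is w.h.p. Lipschitz on $Z$ with a constant independent of $N$.

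With $x=(\zeta-W)v$ we have $v^Tv=x^TR^TRx$, which gives the bound in terms of $|(\zeta-W)v|$. The other one follows from $(\zeta-W)^*=\bar\zeta-W^T$, because $W^T$ has the law of $W$. ∎

## Appendix E. Proof of Lemma 7.7

Let $B=1-W$, so that $\|B\|\le4$ w.h.p. We first find $c\in(0,1]$ such that, w.h.p.,

$$|Bx|\ge c|x|\quad\text{for all }x\in\mathbb R^N\text{ with at most }2N/3\text{ non-zero entries.} \tag{10}$$

For a fixed unit vector $x$, the variables $Y_i=\sqrt N(Bx)_i$ are independent with variance one. They satisfy $\mathbb EY_i^4\le C(\mathbb EY_i^2)^2$, where $C$ depends only on the law of the entries. By the Paley–Zygmund inequality, $\mathbb P\{|Y_i|>1/2\}$ is bounded below. Hoeffding's inequality then gives $\mathbb P\{|Bx|\le c_1\}\le e^{-c_1N}$ for some $c_1\in(0,1]$.

For small $\alpha>0$, the unit vectors with at most $\alpha N$ non-zero entries have a $(c_1/8)$-net of size at most $e^{c_1N/2}$. So w.h.p. $|Bx|\ge c_1/2$ for all of them. It follows that $|Bx|\ge c_1/4$ for every unit vector within distance $d_0=c_1/20$ of a vector with at most $\alpha N$ non-zero entries.

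For any other unit vector $x$, the entries with $|x_j|\le(\alpha N)^{-1/2}$ have norm at least $d_0$. Condition on the remaining columns of $W$ and apply the Berry–Esseen theorem. For fixed $a\in(0,d_0)$ and large $N$, this gives $\mathbb P\{|Y_i|\le a\}\le a/d_0$, uniformly in $x$. If $|Bx|\le a/3$, then $|Y_i|\le a$ for at least $8N/9$ indices. Hence

$$\mathbb P\{|Bx|\le a/3\}\le2^N(a/d_0)^{8N/9}.$$

The set of such $x$ with at most $2N/3$ non-zero entries contains an $(a/24)$-net of size at most $2^N(49/a)^{2N/3}$. For small $a$, the union bound tends to zero. Then w.h.p. $|Bx|\ge a/6$ on this set, which proves (10).

Now let $\theta=c/4$, and let $v$ be a real unit right $\theta$-mode. Let $S$ index its $\lceil N/3\rceil$ entries of smallest modulus. By (10),

$$c\,(1-|v_S|)\le|Bv_{S^c}|\le c/4+4|v_S| ,$$

so $|v_S|\ge c/8$. Therefore at least $2N/3$ entries of $v$ have modulus at least $c/(8\sqrt N)$.

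The same argument for $W^T$ applies to left modes $u$. The two sets of large entries share at least $N/3$ indices, so $\hat L(u,v)\ge c^2/192$. ∎

## References

- I. Akjouj, M. Barbier, M. Clenet, W. Hachem, M. Maïda, F. Massol, J. Najim, V. C. Tran. Complex systems in ecology: a guided tour with large Lotka–Volterra models and random matrices. *Proc. R. Soc. A* 480, 2024.
- S. Allesina, S. Tang. Stability criteria for complex ecosystems. *Nature* 483, 2012.
- K. J. Arrow, M. McManus. A note on dynamic stability. *Econometrica* 26, 1958.
- Z. D. Bai, Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Related Fields* 73, 1986.
- A. S. Bandeira, M. T. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023. arXiv:2108.06312.
- G. P. Barker, A. Berman, R. J. Plemmons. Positive diagonal solutions to the Lyapunov equations. *Linear Multilinear Algebra* 5, 1978.
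- A. Ben-Tal, A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.* 12, 2002.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- M. Clenet, H. El Ferchichi, J. Najim. Equilibrium in a large Lotka–Volterra system with pairwise correlated interactions. *Stochastic Process. Appl.* 153, 2022.
- K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.
- J. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proc. D* 129, 1982.
- R. B. Dozier, J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98, 2007.
- T. Gibbs, J. Grilli, T. Rogers, S. Allesina. Effect of population abundances on the stability of large random ecosystems. *Phys. Rev. E* 98, 2018.
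- D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- U. Haagerup, T. Kemp, R. Speicher. Resolvents of R-diagonal operators. *Trans. Amer. Math. Soc.* 362, 2010.
- D. Hinrichsen, A. J. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. *Systems Control Lett.* 8, 1986.
- H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.
- O. Y. Kushel. Unifying matrix stability concepts with a view to applications. *SIAM Rev.* 61, 2019.
- R. M. May. Will a large complex system be stable? *Nature* 238, 1972.
- A. Megretski, A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control* 42, 1997.
- V. D. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.* 5, 1971.
- A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.
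- M. Rudelson, R. Vershynin. No-gaps delocalization for general random matrices. *Geom. Funct. Anal.* 26, 2016.
- L. Stone. The feasibility and stability of large complex biological networks: a random matrix approach. *Sci. Rep.* 8, 2018.
- M. Sucker, P. Ochs. A generalization result for convergence in learning-to-optimize. arXiv:2410.07704, 2024.
- G. Wainrib, M. N. Galtier. A local echo state property through the largest Lyapunov exponent. *Neural Networks* 76, 2016.
- I. B. Yildiz, H. Jaeger, S. J. Kiebel. Re-visiting the echo state property. *Neural Networks* 35, 2012.
- Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78, 1988.
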